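# The optimal p-source communication spanning tree: a metric PTAS for fixed p and a tight ratio for two sources

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the optimal $p$-source communication spanning tree ($p$-OCT) problem with arbitrary nonnegative requirements. Wu (2004) obtained ratio 2 on metric graphs for fixed $p$, and ratio 3 on general graphs for $p=2$. On metric graphs we obtain ratio $1+\varepsilon$ in $n^{O(p/\varepsilon)}$ time, a polynomial time approximation scheme for every fixed $p$. Unless FPT = W[1], no scheme runs in $f(\varepsilon)n^{O(1)}$ time, even for $p=2$. On general graphs with two sources we obtain ratio 2 in $O(|E|+n\log n)$ time, and we prove that every smaller constant ratio is NP-hard to achieve. For every large fixed $p$, the problem on general graphs is NP-hard to approximate within a ratio of order $\log p$. A matching $O(\log p)$ upper bound is derived from a recent spanning tree theorem of Hajiaghayi.

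*Keywords:* Approximation schemes; Hardness of approximation; Network design; Spanning trees

## 1. Introduction

An instance of Hu's *optimum communication spanning tree* (OCT) problem [12] consists of an undirected graph $G=(V,E,w)$ with nonnegative edge lengths and a requirement $\lambda(u,v)\ge0$ for each pair of vertices. One seeks a spanning tree $T$ minimizing $\sum_{u,v}\lambda(u,v)d_T(u,v)$, where $d_T$ is the distance in $T$. Polynomial time approximation schemes (PTASs) are known for several special forms of the requirements.

- Uniform requirements give the *minimum routing cost spanning tree* (MRCT) problem, which has a PTAS [20]. So does its two-source version [17].
- Product requirements $\lambda(u,v)=r(u)r(v)$ also admit a PTAS [19].
- On metric graphs, Ravelo and Ferreira gave PTASs for sum requirements $\lambda(u,v)=r(u)+r(v)$ [15] and for weighted source–destination requirements [16].

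In the *$p$-OCT problem*, every pair with a positive requirement contains one of $p$ given sources, and the requirements are otherwise arbitrary. Wu [18] proved the problem NP-hard for each fixed $p\ge2$, even on metric graphs. His main algorithm has ratio 2 on metric graphs and runs in $O(n^{p-1})$ time. For general graphs and $p=2$ he obtained ratio 3. He asked for an approximation scheme, and how well the problem can be approximated on general graphs.

Ravelo and Ferreira [14] later gave schemes for some special cases of the metric $p$-OCT problem. On general graphs, the terminal embeddings of Elkin, Filtser and Neiman [6] yield ratios $2p-1$ and $\tilde O(\log p)$, where $\tilde O$ hides factors polynomial in $\log\log p$. To our knowledge, neither of Wu's two ratios has been improved for arbitrary requirements, and no hardness of constant-ratio approximation was known for fixed $p$.

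We improve both ratios as far as is possible in polynomial time if P ≠ NP. For metric graphs and fixed $p$, we give a PTAS (Theorem 6). For general graphs and two sources, we give a 2-approximation (Theorem 8) and prove that ratio $2-\varepsilon$ is NP-hard (Theorem 1).

Theorem 1 also shows that Wu's metric theorem does not extend to general graphs unless P = NP. Ratio $7/3-\varepsilon$ is NP-hard with three sources, and a ratio of order $\log p$ is NP-hard for each large fixed $p$. Theorem 10 matches the latter bound up to a constant factor. That theorem, and no other, depends on a recent preprint of Hajiaghayi [9]. Theorem 2 gives conditional limits on the running time of metric approximation schemes. Table 1 compares the ratios.

**Table 1.** Ratios for arbitrary requirements and fixed $p$. The lower bounds assume P ≠ NP.

| Graphs | Sources | Earlier ratio | New ratio | Lower bound |
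|---|---|---|---|---|
| Metric | $p\ge2$ | 2 [18] | $1+\varepsilon$ | No exact algorithm [18] |
| General | 2 | 3 [18] | 2 | $2-\varepsilon$ (new) |
| General | large $p$ | $\tilde O(\log p)$ [6] | $O(\log p)$, using [9] | $\Omega(\log p)$ (new) |

Section 2 fixes the notation and Section 3 contains the hardness results. Sections 4 and 5 give the algorithms for metric and general graphs, respectively. Section 6 lists open questions.

## 2. Preliminaries

Input graphs are connected and undirected, and $n=|V|$. Lengths and requirements are nonnegative rationals, and time bounds count arithmetic operations. A graph is *metric* if it is complete and its lengths obey the triangle inequality. For a subgraph $H$, we write $w(H)$ for its total length and $d_H$ for its distance function. For a vertex set or subgraph $A$, the distance $d_H(v,A)$ is measured to the nearest vertex of $A$.

**Definition 1.** Let $S=\{s_1,\dots,s_p\}$ be the set of sources, and let $r_i(v)$ be the requirement between $s_i$ and $v$. For a spanning tree $T$, put
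$$c_T(v)=\sum_{i=1}^p r_i(v)d_T(v,s_i),\qquad c(T)=\sum_{v\in V}c_T(v).$$
The minimum of $c(T)$ over the spanning trees of $G$ is denoted by OPT.

**Definition 2.** The *direct cost* of an instance is $c_0=\sum_v\sum_i r_i(v)d_G(v,s_i)$. Clearly $c_0\le\mathrm{OPT}$.

If $P$ is the path between $s$ and $s'$ in a tree $T$, then every vertex $v$ satisfies
$$d_T(v,s)+d_T(v,s')=w(P)+2d_T(v,P).\tag{1}$$

## 3. The hardness of approximation

We first build a gadget with many pairs of vertices. For a positive instance of set splitting, a partition of the gadget into two connected parts can separate all the pairs. For a negative instance, it can separate almost none. We then substitute the gadget for the edges of a fixed graph on the sources. Metric graphs are treated in Section 3.3.

### 3.1. A recursive gadget

An instance of *set splitting* consists of a finite set $U$ and a collection $\mathcal C$ of $m$ four-element subsets of $U$. Call it *positive* if some 2-coloring of $U$ leaves no set of $\mathcal C$ monochromatic. Call it *negative* if every 2-coloring leaves at least $m/10$ of the sets monochromatic. Håstad [10] proved that it is NP-hard to distinguish these cases, in fact with any constant below $1/8$ in place of $1/10$.

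**Definition 3.** The gadget $H_h$ of height $h$ has two *ports* $x,y$ and $m^h$ ordered *terminal pairs*. The gadget $H_0$ consists of two isolated ports, and $(x,y)$ is its terminal pair. For $h\ge1$, the gadget $H_h$ consists of:

- two new ports $x,y$;
- a vertex $z_u$ for each $u\in U$, adjacent to both $x$ and $y$;
- a separate copy of $H_{h-1}$ for each $C\in\mathcal C$, both of whose ports are adjacent to every $z_u$ with $u\in C$.

The terminal pairs of $H_h$ are those of the $m$ copies.

For fixed $h\ge1$, the gadget is connected and has polynomial size. A single level resembles the known NP-completeness reductions for partitioning a graph into connected parts [2,11]. The recursion amplifies the gap.

**Proposition 1.** *If the instance is positive, $V(H_h)$ can be partitioned into two sets that induce connected subgraphs. The first contains $x$ and the first vertex of every terminal pair. The second contains $y$ and the second vertex of every terminal pair.*

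**Proof.** We use induction on $h$, the case $h=0$ being immediate. Take a coloring with no monochromatic set. Put $z_u$ with $x$ if $u$ has the first color, and with $y$ otherwise. Partition each copy of $H_{h-1}$ inductively, and put its first part with $x$ and its second part with $y$. Each port of a copy has neighbors $z_u$ of both colors, so both resulting sets are connected. □

**Proposition 2.** *Suppose that the instance is negative. Let $F$ be a spanning forest of $H_h$ in which every component contains $x$ or $y$. Then at most $(0.9m)^h$ terminal pairs are separated, that is, have their vertices in different components of $F$.*

**Proof.** The forest has at most two components. We show by induction on $j$ that every copy of $H_j$ arising in the construction, including $H_h$ itself, contains at most $(0.9m)^j$ separated terminal pairs. This is clear for $j=0$.

Consider a copy of height $j\ge1$, and color each $u\in U$ by the component of $F$ containing the vertex $z_u$ of this copy. Let $C$ be monochromatic. The subcopy belonging to $C$ contains neither port of $H_h$, and its only outside neighbors are the vertices $z_u$ with $u\in C$. Each of its vertices is therefore joined in $F$ to one of these $z_u$. Hence the whole subcopy lies in one component.

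At most $0.9m$ sets are not monochromatic. The induction hypothesis applied to their subcopies gives the bound. □

### 3.2. General graphs

**Definition 4.** Let $Q$ be a connected loopless multigraph on $S$ with $q$ edges. For a spanning tree $Y$ of $Q$ and an edge $e\notin Y$, let $g_Y(e)$ be the number of edges on the cycle in $Y+e$. Define
$$\sigma(Q)=\min_Y\frac1q\sum_{e\notin Y}g_Y(e).$$

Fix $h\ge1$. We construct a $p$-OCT instance $G(Q)$ as follows.

- For each edge $e=(s_i,s_j)$ of $Q$, take a copy $H^e$ of $H_h$ whose edges have length zero.
- Join its first port to $s_i$ and its second port to $s_j$ by *attaching edges* of length one.
- For each terminal pair $(a,b)$ of $H^e$, set $r_i(a)=r_j(b)=1$.

There are no other edges, and all other requirements are zero.

**Proposition 3.** *For a positive instance, $\mathrm{OPT}\le2qm^h$. For a negative instance, $\mathrm{OPT}\ge2qm^h(1-0.9^h)\sigma(Q)$.*

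**Proof.** In the positive case, take all attaching edges and, in every gadget, spanning trees of the two parts given by Proposition 1. This is a forest with one source in each component. In any spanning tree extending it, each terminal pair contributes exactly 2 to the cost.

In the negative case, let $T$ be any spanning tree. Let $Y$ consist of the edges $e$ of $Q$ whose ends are joined in $T$ by a path with all its inner vertices in $H^e$. Each such path has length 2. Every path of $T$ between two sources is a concatenation of such paths, so $Y$ connects $S$. The gadgets are disjoint and $T$ is acyclic, so $Y$ is acyclic. Thus $Y$ is a spanning tree of $Q$.

Let $e=(s_i,s_j)\notin Y$. The path $P$ between $s_i$ and $s_j$ in $T$ avoids $H^e$ and has length $2(g_Y(e)-1)$. Only the ports of $H^e$ have outside neighbors, so the restriction of $T$ to $H^e$ satisfies the hypothesis of Proposition 2. Hence at least $(1-0.9^h)m^h$ terminal pairs $(a,b)$ of $H^e$ have $d_T(a,b)=0$. For each of them, (1) gives
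$$d_T(a,s_i)+d_T(b,s_j)=w(P)+2d_T(a,P)\ge2g_Y(e),$$
because the path from $a$ to $P$ uses an attaching edge. Summing over these pairs and over $e\notin Y$ proves the bound. □

**Theorem 1.** *Fix $p$ and $0<\varepsilon<1$. On general graphs, even with unit edge lengths and requirements in $\{0,1\}$, it is NP-hard to approximate the $p$-OCT problem within*

(a) *$2-\varepsilon$, if $p\ge2$;*

(b) *$7/3-\varepsilon$, if $p\ge3$;*

(c) *$\frac12\lfloor\log_5p\rfloor$, if $p\ge125$.*

**Proof.** We first pass to unit lengths. Let $N=|V(H_h)|$. Give every gadget edge length one, and replace each attaching edge by a path of $hN$ unit edges whose new vertices have no requirements. In the positive case, the construction in Proposition 3 now costs at most $2qm^h(h+1)N$.

Conversely, a spanning tree $T'$ of the new graph determines a spanning tree $T$ of $G(Q)$. It has the same gadget edges, and it contains an attaching edge exactly when $T'$ contains the whole corresponding path. Then $c(T')\ge hN\,c(T)$. The ratio between the bounds for negative and positive instances is therefore
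$$\frac h{h+1}(1-0.9^h)\,\sigma(Q).$$
Taking $h$ to be a large constant shows that, for fixed $Q$, every constant ratio below $\sigma(Q)$ is NP-hard. It remains to choose $Q$.

(a) Join $s_1$ and $s_2$ by $M$ parallel edges, and join each other source to $s_1$ by one edge. Then $\sigma(Q)=2(M-1)/(M+p-2)$, which tends to 2 as $M$ grows.

(b) Join each two of $s_1,s_2,s_3$ by $M$ parallel edges, and attach the other sources as before. Then $\sigma(Q)=(4(M-1)+3M)/(3M+p-3)$, which tends to $7/3$.

(c) As in the stretch lower bound of [1], we use a graph of large girth, built by a standard greedy argument (cf. [7]). Let $g=\lfloor\log_5p\rfloor\ge3$. Take an edge-maximal simple graph on $S$ with maximum degree at most 5 and no cycle of fewer than $g$ edges. By maximality, any two vertices of degree below 5 are within distance $g-2$. The number of such vertices is thus at most $1+5+\dots+5^{g-2}<p/5$, so the graph has at least $2p$ edges.

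Join its components by bridges to obtain $Q$. Every spanning tree omits more than half of the edges of $Q$, and every cycle has at least $g$ edges. Hence $\sigma(Q)>g/2$. □

### 3.3. The running time on metric graphs

**Definition 5.** A *block cover* instance consists of a set $U$ of $m$ elements and $b$ *blocks*. Each block is a nonempty list of subsets of $U$, called its *members*. Every element occurs in the members of either one or two blocks. A *selection* chooses one member of each block. Let $\mu$ be the minimum number of elements left uncovered by a selection.

The following construction extends the layered graph of [18]. Choose $p\ge2$ and $k\ge1$ with $(p-1)k\ge b$, and put $L=k+1$. Add blocks consisting of the empty set until there are $(p-1)k$ blocks, and name them $B_{ij}$ for $2\le i\le p$ and $1\le j\le k$. Define a graph $G_0$ whose vertices are the sources, the members and the elements.

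- *Arm $i$* has the layers $\{s_1\},B_{i1},\dots,B_{ik},\{s_i\}$. Consecutive layers are completely joined by unit edges.
- Each element is joined by an edge of length $L$ to each member containing it.

Let $G$ be the complete graph with lengths $d_{G_0}$. Let $I(u)$ be the set of arms in which the element $u$ occurs. The *two sources of $u$* are $s_1,s_i$ if $I(u)=\{i\}$, and $s_i,s_{i'}$ if $I(u)=\{i,i'\}$. Give $u$ requirement one to each of them. Also set $r_1(s_i)=4\,|\{u:i\in I(u)\}|$ for $i\ge2$. All other requirements are zero. Put
$$\beta=\sum_{u\in U}(5|I(u)|+2)L\le12mL.$$

**Proposition 4.** *This metric instance has $\mathrm{OPT}=\beta+2\mu$.*

**Proof.** Given an optimal selection, take the path through the selected members in each arm. Attach each covered element to a selected member containing it. An uncovered element belongs to some unselected member. Attach it to the path vertex in the layer preceding that member, by an edge of length at most $L+1$. Attach the unselected members to $s_1$.

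The requirements between sources cost $\sum_u4|I(u)|L$. By (1), an element $u$ costs $(|I(u)|+2)L$ if it is covered and at most 2 more otherwise. Thus $\mathrm{OPT}\le\beta+2\mu$.

For the converse, note that a walk in $G_0$ between two sources has length at least $2L$ if it visits an element. It follows that $d_G(s_1,s_i)=L$, and that the two sources of $u$ are at distance $|I(u)|L$.

Let $T$ be a spanning tree of $G$, and let $P_i$ be its path from $s_1$ to $s_i$. Write $w(P_i)=L+e_i$, where $e_i$ is a nonnegative integer. Expanding the edges of $P_i$ into shortest paths of $G_0$ shows two things.

- If $e_i<L$, then $P_i$ contains no element.
- If $e_i=0$, then the inner vertices of $P_i$ are members in arm $i$, at most one from each block.

We can therefore choose a selection containing all the members on the paths $P_i$ with $e_i=0$. Let $\chi(u)=1$ if it leaves $u$ uncovered, and $\chi(u)=0$ otherwise. With $e(u)=\sum_{i\in I(u)}e_i$, we claim that
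$$c_T(u)+4e(u)\ge(|I(u)|+2)L+2\chi(u).\tag{2}$$

If $e(u)\ge L$, the left side is at least $2L+4L$, which suffices. Suppose that $e(u)<L$. The path $P$ of $T$ between the two sources of $u$ lies in $\bigcup_{i\in I(u)}P_i$, so it contains no element. Thus $d_T(u,P)\ge L$, and (1) gives $c_T(u)\ge(|I(u)|+2)L$. This proves (2) unless $e(u)=0$ and $\chi(u)=1$. In that case no vertex of $P$ is adjacent to $u$ in $G_0$. Then $d_T(u,P)\ge L+1$, and (2) follows again.

Summing (2), we obtain
$$c(T)=\sum_{u\in U}\bigl(c_T(u)+4e(u)+4|I(u)|L\bigr)\ge\beta+2\mu.\qquad\square$$

Since $\mathrm{OPT}\le12mL+2m\le13mL$, a $(1+\varepsilon)$-approximation determines $\mu$ with additive error less than $7\varepsilon mL$.

**Theorem 2.** (a) *If the metric 2-OCT problem has an approximation scheme running in $f(\varepsilon)n^{O(1)}$ time for a computable $f$, then FPT = W[1].*

(b) *There is a constant $\varepsilon_0>0$ with the following property. Fix $0<\delta<1$, and suppose that one of the following exists:*

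- *a $(1+\varepsilon_0)$-approximation algorithm for metric $p$-OCT, with $p$ part of the input, running in $n^{O(p^{1-\delta})}$ time;*
- *an approximation scheme for metric 2-OCT, with $\varepsilon$ part of the input, running in $n^{O((1/\varepsilon)^{1-\delta})}$ time.*

*Then 3-SAT with $M$ clauses can be solved in $2^{O(M^{1-\delta/2})}$ time.*

**Proof.** (a) We reduce from the W[1]-complete problem of deciding whether a graph $\Gamma$ has a clique of size $\kappa\ge2$. We may assume that $\Gamma$ has an edge. Consistency is checked by the standard inner product test for equality; see [13] for such tests in covering reductions.

Label the vertices of $\Gamma$ by distinct vectors in $\mathbb F_2^\ell$, where $2^\ell<2|V(\Gamma)|$. For $1\le i\le\kappa$, block $i$ has a member for each vertex $v$. For each pair $\{i,j\}$, block $\{i,j\}$ has a member for each assignment of adjacent vertices $v_i,v_j$ to $i,j$.

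The elements are the tuples $(i,j,z,t)$ with $i\ne j$, $z\in\mathbb F_2^\ell$ and $t\in\mathbb F_2$. Such an element belongs to the member $v$ of block $i$ if $z\cdot v=t$. It belongs to the member $(v_i,v_j)$ of block $\{i,j\}$ if $z\cdot v_i\ne t$. Since $\Gamma$ has an edge, each element occurs in at least one of its two blocks.

A clique gives a selection covering every element. If there is no clique, every selection has indices $i\ne j$ such that the vertex $v$ chosen in block $i$ differs from the vertex $v_i$ chosen in block $\{i,j\}$. There are $2^{\ell-1}$ vectors $z$ with $z\cdot v\ne z\cdot v_i$, and for each of them $(i,j,z,z\cdot v_i)$ is uncovered. Hence $\mu\ge m/(4\kappa^2)$.

Apply Proposition 4 with $p=2$ and $k=b=\kappa+\binom\kappa2$. The value $\varepsilon=1/(28\kappa^2L)$ depends only on $\kappa$ and distinguishes the two cases.

(b) Dinur's quasilinear PCP theorem [5] gives a polynomial time reduction from a 3-SAT formula with $M$ clauses to one with $M\log^{O(1)}M$ clauses. The new formula is satisfiable if the original is. Otherwise, every assignment falsifies a constant fraction of its clauses. (This use of the theorem also appears in [3, Corollary 5.1].)

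The gadget of [8] replaces a clause by ten clauses of at most two literals, using one new variable. The best value of that variable satisfies seven of them if the original clause is true, and six otherwise. We obtain $m=M\log^{O(1)}M$ clauses. The minimum number of falsified clauses is $0.3m$ in the satisfiable case and at least $(0.3+\gamma)m$ otherwise, for an absolute constant $\gamma>0$.

Regard the clauses as elements. Each variable gives a block with two members, namely the sets of clauses satisfied by its two values. Thus $b\le2m$, and $\mu$ is the minimum number of falsified clauses. For the first algorithm, take $k=1$, $p=b+1$ and $\varepsilon_0=\gamma/14$. For the second, take $p=2$, $k=b$ and $\varepsilon=\gamma/(7(b+1))$. In either case $n=O(m)$, and satisfiability is decided in $2^{O(m^{1-\delta}\log m)}\le2^{O(M^{1-\delta/2})}$ time. □

## 4. An approximation scheme for p-OCT on metric graphs

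As in [18,20], the algorithm enumerates small trees and attaches the other vertices to them as leaves. Wu's analysis [18] replaces each unbranched path between sources and branching vertices of an optimal tree by one edge. We keep a bounded number of vertices on each such path, an idea used for the two-source MRCT problem in [17]. We show that the same vertices serve all destinations, whatever their requirements are.

### 4.1. A single path

Throughout this section, $k\ge1$ is an integer.

**Lemma 3.** *On a path $P$ of length $L$, one can choose a set of portals consisting of both ends and at most $2(k-1)$ inner vertices, such that any two consecutive portals are either adjacent on $P$ or at distance at most $L/k$ along $P$.*

**Proof.** If $L=0$, take the ends. Otherwise, for $1\le j<k$, mark the edge following the last vertex at distance at most $jL/k$ from the first end. Deleting the marked edges leaves subpaths of length at most $L/k$. Take the ends of $P$ and the ends of the marked edges as portals. □

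The next inequality bounds the cost of moving a destination to the better of two neighboring portals.

**Lemma 4.** *Let $R_1,R_2\ge0$, $0\le\delta_1\le f_1$ and $0\le\delta_2\le f_2$. If $k(\delta_1+\delta_2)\le f_1+f_2$, then*
$$\min\{\delta_1R_2,\delta_2R_1\}\le\frac{f_1R_1+f_2R_2}{k+1}.$$

**Proof.** Let $M$ be the minimum. We may assume that $M>0$. Then $\delta_1,\delta_2>0$, $R_1\ge M/\delta_2$ and $R_2\ge M/\delta_1$. Therefore
$$\frac{f_1R_1+f_2R_2}{M}\ge\frac{f_1}{\delta_2}+\frac{f_2}{\delta_1}\ge\frac{\delta_1}{\delta_2}+\frac{\delta_2}{\delta_1}+\frac{(f_1-\delta_1)+(f_2-\delta_2)}{\delta_1+\delta_2}\ge2+(k-1).\qquad\square$$

### 4.2. The core of a tree

**Definition 6.** Let $X$ be a tree in a metric graph with $S\subseteq V(X)$. Its *completion* is the spanning tree obtained by joining each $v\notin V(X)$ to a vertex $u\in V(X)$ that minimizes
$$\sum_i r_i(v)\bigl(w(v,u)+d_X(u,s_i)\bigr).$$

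Put $N_{p,k}=p-2+2(k-1)(2p-3)$.

**Lemma 5.** *Let $Y$ be a spanning tree of a metric graph with $p\ge2$ sources. There is a tree $X$ on $S$ and at most $N_{p,k}$ other vertices whose completion $T$ satisfies*
$$c_T(v)\le\Bigl(1+\frac2{k+1}\Bigr)c_Y(v)\qquad\text{for every }v\in V.$$

**Proof.** Let $K$ be the union of the paths of $Y$ between sources, called the skeleton in [18]. Its leaves are sources, so it has at most $p-2$ vertices of degree at least three. These vertices and the sources divide $K$ into at most $2p-3$ paths, which we call *segments*. An inner vertex of a segment is not a source and has degree two in $K$.

Choose portals on every segment by Lemma 3. Define the *core* $X$ by joining consecutive portals on each segment directly. It is a tree with at most $N_{p,k}$ non-source vertices. By the triangle inequality, $d_X(u,u')\le d_Y(u,u')$ for all portals $u,u'$. In particular, $c_T(v)\le c_Y(v)$ for $v\in V(X)$.

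Now let $v\notin V(X)$. For every portal $u$, the definition of the completion and the triangle inequality give
$$c_T(v)\le\sum_i r_i(v)\bigl(d_Y(v,u)+d_Y(u,s_i)\bigr).\tag{3}$$
Let $x$ be the vertex at which the path of $Y$ from $v$ to $K$ first meets $K$; possibly $x=v$. If $x$ is a portal, then (3) with $u=x$ gives $c_T(v)\le c_Y(v)$.

Otherwise, $x$ lies on a segment with ends $y_1,y_2$, strictly between consecutive portals $u_1,u_2$. Number them so that $u_j$ is on the side of $y_j$. Put $f_j=d_Y(x,y_j)$ and $\delta_j=d_Y(x,u_j)$. Since $u_1$ and $u_2$ are not adjacent on the segment, $k(\delta_1+\delta_2)\le f_1+f_2$.

The path from $x$ to any source passes through exactly one of $y_1,y_2$. Let $R_j$ be the total requirement between $v$ and the sources reached through $y_j$. Then $c_Y(v)\ge f_1R_1+f_2R_2$.

With $u=u_1$ in (3), the distances to the sources on the first side are those of $Y$, and the other distances increase by $2\delta_1$. The choice $u=u_2$ is symmetric. By Lemma 4,
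$$c_T(v)\le c_Y(v)+2\min\{\delta_1R_2,\delta_2R_1\}\le\Bigl(1+\frac2{k+1}\Bigr)c_Y(v).\qquad\square$$

### 4.3. The scheme

**Algorithm B1**

**Input:** A metric instance with $p\ge2$ sources, and an integer $k\ge1$.

**Output:** A spanning tree.

1. Enumerate the sets $W\subseteq V\setminus S$ with $|W|\le N_{p,k}$.
2. For each $W$ and each tree $X$ on $S\cup W$, compute the completion of $X$ and its cost.
3. Return the cheapest completion.

**Theorem 6.** *On metric graphs with arbitrary nonnegative requirements, Algorithm B1 has approximation ratio $1+2/(k+1)$. For fixed $p\ge2$ and $k\ge1$, it runs in $O(n^{p-1+2(k-1)(2p-3)})$ time. For all $p\ge2$ and $0<\varepsilon\le1$, it achieves ratio $1+\varepsilon$ in $n^{O(p/\varepsilon)}$ time with $k=\lceil2/\varepsilon\rceil$.*

**Proof.** Apply Lemma 5 to an optimal tree. The algorithm examines the resulting core, and summing over $v$ gives the ratio.

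Write $N=N_{p,k}$. By Cayley's formula, the number of trees examined is
$$\sum_{j=0}^{\min\{N,\,n-p\}}\binom{n-p}{j}(p+j)^{p+j-2}.$$
Each takes $O(p(p+N)n)$ time. For fixed $p$ and $k$, the total is $O(n^{N+1})$. In general $p+j\le n$, so the total is $n^{O(p+N)}=n^{O(pk)}$. □

The case $k=1$ gives exactly the ratio and running time of Wu's theorem. Every $k\ge2$ gives a smaller ratio.

## 5. Approximating p-OCT on general graphs

Both algorithms in this section are analyzed against the direct cost $c_0$.

### 5.1. Two sources

Let $L=d_G(s_1,s_2)$. If $L=0$, a shortest path tree rooted at $s_1$ has cost $c_0$ and is optimal. Assume that $L>0$, and put
$$a(v)=d_G(v,s_1),\qquad b(v)=d_G(v,s_2),\qquad x(v)=\frac{a(v)-b(v)+L}{2L}.$$
Then $x(s_1)=0$ and $x(s_2)=1$. The triangle inequality gives
$$0\le x(v)\le1,\qquad Lx(v)\le a(v),\qquad L(1-x(v))\le b(v).\tag{4}$$
For $0\le t<1$, let $A_t=\{v:x(v)\le t\}$ and $B_t=V\setminus A_t$. These are the additively weighted Voronoi regions of the two sources. Define
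$$\Phi(t)=\sum_{v\in A_t}r_2(v)x(v)+\sum_{v\in B_t}r_1(v)(1-x(v)).$$

**Algorithm B2**

**Input:** A graph with two sources at positive distance, and the requirements.

**Output:** A spanning tree.

1. Find a shortest path $P$ between the sources, and shortest path trees $T_1,T_2$ rooted at $s_1,s_2$ that both contain $P$.
2. Among the values $x(v)<1$, choose $t$ minimizing $\Phi(t)$.
3. Return the union $T$ of the induced subgraphs $T_1[A_t]$ and $T_2[B_t]$ and the edge of $P$ between $A_t$ and $B_t$.

The trees in Step 1 are obtained from arbitrary shortest path trees by resetting the parents of the vertices of $P$ to follow $P$.

**Lemma 7.** *For every $t\in[0,1)$, Step 3 produces a spanning tree with $c(T)\le c_0+2L\Phi(t)$.*

**Proof.** If $u$ is the parent of $v$ in $T_1$, then $a(u)=a(v)-w(u,v)$ and $b(u)\ge b(v)-w(u,v)$. Hence $x(u)\le x(v)$. Thus $A_t$ is closed under taking parents in $T_1$, and $T_1[A_t]$ is a tree containing $s_1$. Symmetrically, $T_2[B_t]$ is a tree containing $s_2$.

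Along $P$, the value $x(v)=a(v)/L$ is nondecreasing. Exactly one edge of $P$ therefore joins the two sets. So $T$ is a spanning tree containing $P$, and $d_T(s_1,s_2)=L$.

For $v\in A_t$,
$$d_T(v,s_1)=a(v),\qquad d_T(v,s_2)\le a(v)+L=b(v)+2Lx(v).$$
For $v\in B_t$,
$$d_T(v,s_2)=b(v),\qquad d_T(v,s_1)\le b(v)+L=a(v)+2L(1-x(v)).$$
Multiplying by the requirements and summing proves the lemma. □

**Theorem 8.** *On general graphs, Algorithm B2 computes a 2-approximation of the 2-OCT in $O(|E|+n\log n)$ time.*

**Proof.** We average over the threshold with quadratic weights, similar to the weighted mean in Wu's metric analysis [18]. Choose $t\in(0,1)$ at random with the continuous distribution function
$$F(z)=\frac{z^2}{z^2+(1-z)^2}.$$
A vertex $v$ with $x=x(v)$ lies in $B_t$ with probability $F(x)$. Its expected contribution to $2L\Phi(t)$ is
$$2L\bigl(r_1(v)(1-x)F(x)+r_2(v)x(1-F(x))\bigr)=\frac{2x(1-x)}{x^2+(1-x)^2}\bigl(r_1(v)Lx+r_2(v)L(1-x)\bigr).$$
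The fraction is at most one. By (4), the contribution is at most $r_1(v)a(v)+r_2(v)b(v)$. Hence some $t$ satisfies $2L\Phi(t)\le c_0$.

Replacing this $t$ by the largest value $x(v)\le t$ does not change the partition, and the algorithm considers that value. Lemma 7 now gives $c(T)\le2c_0\le2\,\mathrm{OPT}$.

Step 1 needs two shortest path computations. After sorting the vertices by $x(v)$, all the values in Step 2 are obtained from prefix sums. This gives the time bound. □

By Theorem 1(a), the ratio 2 is optimal unless P = NP.

### 5.2. Any number of sources

We use the following theorem of Hajiaghayi [9, Section 1.1, inequality (2)]. Given a connected $N$-vertex graph with positive rational lengths $w$ and nonnegative rational edge weights $a_e$, a deterministic polynomial time algorithm finds a spanning tree $Y$ with
$$\sum_{e=(u,v)}a_e\,d_Y(u,v)\le\rho_N\sum_ea_e\,w(e),\qquad\rho_N=C_0\lceil\log_2(2N)\rceil,\tag{5}$$
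where $C_0$ is an absolute constant. We reduce the $p$-OCT problem to an application of (5) with $N\le8p^6$.

We may assume that all lengths are positive. Otherwise, contract each component of the zero-length edges, add up the requirements, and keep a shortest edge from each parallel class. A spanning tree of the contracted graph lifts to the original graph at the same cost. If only one source remains, a shortest path tree is optimal, so assume that $p\ge2$.

The next lemma is related to the distance preservers of [4] and the terminal spanners of [6]. What we need from it is that the number of edges beyond a spanning tree does not depend on $n$.

**Lemma 9.** *If all lengths are positive, one can find in polynomial time a connected spanning subgraph $H$ such that $|E(H)|\le n+p^6$ and $d_H(v,s)\le7d_G(v,s)$ for all $v\in V$ and $s\in S$.*

**Proof.** Let $F$ be a shortest path forest with roots $S$. Let $\nu(v)$ be the root of the tree containing $v$, and let $D(v)=d_G(v,S)$.

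Start with the edgeless graph on $S$, regarded as a union of $p$ trivial shortest paths. To *join* two vertices of the current graph, add a shortest path of $G$ between them that has as few new edges as possible. Such a path is found by a shortest path computation with lexicographic lengths. Proceed in three stages.

1. Join every pair of sources. Call these the *main paths*.
2. For each main path $P$ and each source $s$, consider the vertices $y$ of $P$ with $\nu(y)=s$. If there are any, choose one minimizing $D(y)$ and join it to $s$. Call the resulting graph $H_0$.
3. Add every vertex outside $H_0$, together with the edge to its parent in $F$. This gives the connected spanning subgraph $H$.

We first count edges. Suppose that the current graph is a union of $j$ shortest paths and a path $R$ is added. The new edges of $R$ form *ears*: subpaths whose ends are old vertices and whose inner vertices are new. Each ear increases the number of edges minus the number of vertices by one.

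No two ears start on the same old path. Otherwise, the part of $R$ between their starting vertices could be replaced by a part of that old path, with the same length and fewer new edges. Thus $R$ has at most $j$ ears. In all there are at most $p+\binom p2(p+1)\le p^3$ paths, so $|E(H_0)|-|V(H_0)|\le p^6$. Stage 3 preserves this difference.

Next we show that $d_H(z,S)\le3D(z)$ for every vertex $z$. A path added in Stage 2 is a shortest path from its first vertex to $S$, so its vertices satisfy $d_H(z,S)=D(z)$. If $z$ lies on a main path $P$, let $y$ be the vertex chosen for $P$ and $\nu(z)$. Then
$$d_H(z,S)\le d_G(z,y)+D(y)\le D(z)+2D(y)\le3D(z).$$
If $z\notin V(H_0)$, let $y$ be the first vertex of $H_0$ on its path to the root in $F$. Then $d_H(z,S)\le D(z)-D(y)+3D(y)\le3D(z)$.

Finally, let $s'$ be a source nearest to $v$ in $H$. Since $H$ preserves the distances between sources,
$$d_H(v,s)\le d_H(v,s')+d_G(s',s)\le2d_H(v,s')+d_G(v,s)\le7d_G(v,s).\qquad\square$$

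**Theorem 10.** *Using the algorithm of [9] for (5), the $p$-OCT problem on general graphs can be approximated within $O(\log p)$ in deterministic polynomial time, even when $p\ge2$ is part of the input.*

**Proof.** Take $H$ from Lemma 9. If it is a tree, return it. Otherwise, route each requirement on a shortest path of $H$, and let $a_e$ be the total requirement passing through the edge $e$. Then $W=\sum_ea_ew(e)\le7c_0$. By the triangle inequality, every spanning tree $T$ of $H$ satisfies
$$c(T)\le\sum_{e=(u,v)\in E(H)}a_e\,d_T(u,v).\tag{6}$$

Repeatedly delete vertices of degree one from $H$. The remaining graph has minimum degree at least two and satisfies $\sum_v(\deg v-2)\le2p^6$. Mark its vertices of degree at least three, or one arbitrary vertex if there are none. These at most $2p^6$ vertices divide it into at most $3p^6$ paths and cycles.

On each of these, mark two inner vertices, or all the inner vertices if there are fewer than two. Call the paths between consecutive marked vertices *chains*. They are the edges of a connected simple graph $J$ on $N\le8p^6$ marked vertices.

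Give each chain $Z$ length $w(Z)$ and weight $a_Z=\min_{e\in Z}a_e$, so that $\sum_Za_Zw(Z)\le W$. Apply (5) to $J$ and obtain a spanning tree $Y$. For each chain outside $Y$, delete from $H$ one edge of that chain with weight $a_Z$. What remains is a spanning tree $T$.

If a chain $Z\notin Y$ has ends $y_Z,y'_Z$, the ends of its deleted edge are at distance at most $w(Z)+d_Y(y_Z,y'_Z)$ in $T$. The retained edges contribute at most $W$ to (6). Hence
$$c(T)\le W+\sum_{Z\notin Y}a_Z\bigl(w(Z)+d_Y(y_Z,y'_Z)\bigr)\le(2+\rho_N)W=O(\log p)\,c_0.\qquad\square$$

## 6. Concluding remarks

Assuming P ≠ NP, the metric and general versions of the problem differ for every fixed $p\ge2$. The metric version has a PTAS. For the general version, the best ratio is exactly 2 when $p=2$ and, with [9], grows as $\Theta(\log p)$.

The exact ratio on general graphs remains open for $p\ge3$; for three sources it is at least $7/3$. On metric graphs, Theorem 2 limits the running time of approximation schemes, but it does not determine the best ratio attainable in $f(p)n^{O(1)}$ time.

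## References

[1] N. Alon, R.M. Karp, D. Peleg, D. West, A graph-theoretic game and its application to the k-server problem, SIAM J. Comput. 24 (1995) 78–100.

[2] A.E. Brouwer, H.J. Veldman, Contractibility and NP-completeness, J. Graph Theory 11 (1987) 71–79.

[3] MIT Hardness Group, J. Brunner, E.D. Demaine, F. Frei, T. Gomez, M. Hecher, J. Li, J. Lynch, ETH is dead, long live SH, arXiv:2611.02650, 2026.

[4] D. Coppersmith, M. Elkin, Sparse sourcewise and pairwise distance preservers, SIAM J. Discrete Math. 20 (2006) 463–501.

[5] I. Dinur, The PCP theorem by gap amplification, J. ACM 54 (2007), Article 12.

[6] M. Elkin, A. Filtser, O. Neiman, Terminal embeddings, Theoret. Comput. Sci. 697 (2017) 1–36; arXiv:1603.02321.

[7] P. Erdős, H. Sachs, Reguläre Graphen gegebener Taillenweite mit minimaler Knotenzahl, Wiss. Z. Martin-Luther-Univ. Halle-Wittenberg Math.-Natur. Reihe 12 (1963) 251–257.

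[8] M.R. Garey, D.S. Johnson, L. Stockmeyer, Some simplified NP-complete graph problems, Theoret. Comput. Sci. 1 (1976) 237–267.

[9] M. Hajiaghayi, Logarithmic embeddings into probabilistic spanning trees for distances and capacities, arXiv:2611.05189, 2026.

[10] J. Håstad, Some optimal inapproximability results, J. ACM 48 (2001) 798–859.

[11] P. van 't Hof, D. Paulusma, G.J. Woeginger, Partitioning graphs into connected parts, Theoret. Comput. Sci. 410 (2009) 4834–4843.

[12] T.C. Hu, Optimum communication spanning trees, SIAM J. Comput. 3 (1974) 188–195.

[13] Karthik C.S., B. Laekhanukit, P. Manurangsi, On the parameterized complexity of approximating dominating set, J. ACM 66 (2019), Article 33.

[14] S.V. Ravelo, C.E. Ferreira, PTAS's for some metric p-source communication spanning tree problems, Proceedings of WALCOM 2015, Lecture Notes in Computer Science, Springer, 2015.

[15] S.V. Ravelo, C.E. Ferreira, A PTAS for the metric case of the minimum sum-requirement communication spanning tree problem, Discrete Appl. Math. 228 (2017) 158–175.

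[16] S.V. Ravelo, C.E. Ferreira, A PTAS for the metric case of the optimum weighted source–destination communication spanning tree problem, Theoret. Comput. Sci. 771 (2019) 9–22.

[17] B.Y. Wu, A polynomial time approximation scheme for the two-source minimum routing cost spanning trees, J. Algorithms 44 (2002) 359–378.

[18] B.Y. Wu, Approximation algorithms for the optimal p-source communication spanning tree, Discrete Appl. Math. 143 (2004) 31–42.

[19] B.Y. Wu, K.M. Chao, C.Y. Tang, A polynomial time approximation scheme for optimal product-requirement communication spanning trees, J. Algorithms 36 (2000) 182–204.

[20] B.Y. Wu, G. Lancia, V. Bafna, K.M. Chao, R. Ravi, C.Y. Tang, A polynomial time approximation scheme for minimum routing cost spanning trees, SIAM J. Comput. 29 (2000) 761–778.
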